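# When do reference generic terminal ingredients exist? A Lie bracket criterion and an involutivity dichotomy for control-affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when all reachable references of a nonlinear system can be locally exponentially stabilized, which is the property behind reference generic designs in model predictive control (MPC). We consider continuous-time control-affine systems with linearly independent input vector fields. References lie strictly inside compact constraints with convex input sets, and the controller may use preview and rapidly oscillating inputs. First, we give a necessary and sufficient condition in terms of the linearization, with the Lie brackets of the input vector fields as additional inputs. Second, we fix any analytic input matrix with fewer inputs than states and vary only the drift. If the references use all inputs, then the property holds for an open and dense set of drifts if and only if the input distribution is *not* involutive. For these drifts, a multiple of the norm of the tracking error is a valid terminal cost for all references, while on an open subset no quadratic terminal cost exists for a positive definite quadratic stage cost. If the references leave one input unused, then a quadratic terminal cost exists for an open and dense set of drifts, whether or not the distribution is involutive.

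## I. Introduction

Stability and recursive feasibility in MPC are commonly obtained from a terminal cost and a terminal set [2]. Köhler, Müller and Allgöwer [1] showed that one offline computation can supply these ingredients for all reachable references. Their procedure solves linear matrix inequalities (LMIs) for the linearizations over the reference set. It requires *local incremental stabilizability*, that is, exponential stabilizability of every reachable reference. Assumptions of this type also underlie [3]–[5].

This leaves two questions open. Which systems have this property, and is it typical or exceptional? If the LMIs are infeasible, is the plant at fault or the use of the linearization? We answer both questions for continuous-time control-affine systems, allowing the controller a finite preview of the reference.

### Related work

The conditions in [1], like control contraction metrics [5], stabilize the linearization along every reference. They exclude nonholonomic vehicles at rest. For such systems, continuous feedback laws that stabilize all references need not exist [6], and quadratic stage costs can fail in MPC [7]. For setpoints, tailored stage costs [8], [9] and discontinuous terminal controllers [10] are available.

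A trajectory with an uncontrollable linearization is called singular. By the second order theory of Goh [11] and of Agrachev and Sarychev [12], [13, Ch. 20], a system is still locally controllable along a singular trajectory unless a multiplier also annihilates the brackets of the input vector fields. Generating brackets by oscillating inputs is classical [14], and [15], [16] are recent developments.

The closest result is due to Chitour, Jean and Trélat [17]. They show that a generic system with at least two inputs has no nonconstant trajectory with such a multiplier. Their perturbations include the input vector fields, so the result does not decide what happens for a given actuator configuration. Steady states, which are the most common references, are also excluded. For the dual problem, Gauthier and Kupka [18] proved that observability for all inputs is generic when there are more outputs than inputs.

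### Contribution

We consider $\dot x=f(x)+G(x)u$ with $n$ states, $m$ inputs and $G$ of full column rank, under the constraints in Assumption 1.

Theorem 2 characterizes incremental stabilizability through the linearization extended by the brackets $[g_i,g_j]$ of the columns of $G$. It also shows that stabilizability of each single reference already implies uniform constants, a finite preview and one terminal cost for all references.

Theorem 3 is the main result. It classifies all analytic input matrices of rank $m<n$. For a positive definite quadratic stage cost, the classification is as follows.

| Reference inputs and input matrix | All references stabilizable | Reference generic terminal cost |
|---|---|---|
| at least one input unused | for an open dense set of drifts | quadratic |
| all inputs used, $G$ not involutive | for an open dense set of drifts | a norm; quadratic costs fail on an open set |
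| all inputs used, $G$ involutive | fails on an open set of drifts | none on that set |

The second row only needs one bracket that leaves the range of $G$ at one point, regardless of the state dimension. The reason is that a bracket acts as an additional input, which the controller can use and the reference cannot. In the first two rows, the preview can be prescribed arbitrarily short.

### Outline

Section II introduces the MPC scheme. Section III proves the criterion, and Section IV proves the classification. Section V contains examples and Section VI concludes the paper.

## II. Reference tracking model predictive control

### A. Notation

We write $\|x\|_Q^2=x^\top Qx$, and $\|\cdot\|_\infty$ is the essential supremum over time. The Jacobian of $g$ is $Dg$, and $[g_i,g_j]=Dg_j\,g_i-Dg_i\,g_j$. Submanifolds are embedded. Constants denoted by $C$ or hidden in $O(\cdot)$ may change from line to line. Unless stated otherwise, they do not depend on the reference, the initial state, or the parameters $s,\eta$ in Lemma 4.

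### B. Setup

We consider the system
$$
\dot x=F(x,u)=f(x)+G(x)u,\qquad G=(g_1,\dots,g_m),\tag{1}
$$
on an open connected set $\Omega\subseteq\mathbb R^n$, with measurable inputs. The following assumption holds throughout.

**Assumption 1.** The functions $f,G$ are twice continuously differentiable and $\operatorname{rank}G(x)=m$ on $\Omega$. The sets $\mathcal Z=\mathcal X\times\mathcal U\subset\Omega\times\mathbb R^m$ and $\mathcal Z_r=\mathcal X_r\times\mathcal U_r\subset\operatorname{int}(\mathcal Z)$ are nonempty and compact, and $\mathcal U,\mathcal U_r$ are convex.

A solution $(x,u)$ of (1) with values in $\mathcal Z$ is *admissible*. A solution $r=(x_r,u_r)$ with values in $\mathcal Z_r$ is a *reference* if it is defined on $[0,\infty)$, and a *segment* if it is defined on a compact interval of positive length.

Along $r$, define
$$
A=\partial_xF(x_r,u_r),\qquad B=G(x_r),\qquad N(v)=\sum_{i}v_iDg_i(x_r),
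$$
and let $\Phi(t,\tau)$ be the transition matrix of $A$. For admissible solutions, the errors $e=x-x_r$ and $v=u-u_r$ satisfy
$$
\dot e=Ae+Bv+N(v)e+O(\|e\|^2).\tag{2}
$$

**Definition 1.** A reference is *exponentially stabilizable* if there are $M,\lambda,c>0$ such that every initial state with $\|e(0)\|\le c$ has an admissible solution with
$$
\|e(t)\|\le M\exp(-\lambda t)\|e(0)\|,\qquad t\ge0.
$$
The system is *incrementally stabilizable with preview $h$* if this holds for all references with common constants, and the input on each interval $[jh,(j+1)h)$ is determined by $x(jh)$ and the reference on that interval.

This is the continuous-time form of the estimate in [1, Def. 1]. In contrast to [1], the controller may use a preview of the reference, as an MPC scheme does.

### C. Terminal cost and terminal set

The stage cost is $\ell=\|e\|_Q^2+\|v\|_R^2$ with $Q\succ0$ and $R\succeq0$. We use the terminal cost $V_f(e)=\gamma\|e\|^\nu$ and the terminal set $\|e\|\le\alpha$.

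**Definition 2.** *Terminal ingredients of degree $\nu\in\{1,2\}$ and period $h$* exist if there are $\gamma,\alpha,\mu>0$ with the following property. For every reference and every initial state with $\|e(0)\|\le\alpha$, some admissible solution on $[0,h]$ satisfies
$$
\int_0^h\exp(\mu t)\,\ell\,dt+\exp(\mu h)V_f(e(h))\le V_f(e(0)).\tag{3}
$$

The decrease is imposed over one sampling period, as is natural for sampled-data MPC with discontinuous inputs [10]. The weight $\exp(\mu t)$ prescribes a convergence rate, compare the increasing weights in [19].

### D. Preliminary results

Let the horizon $T$ be a positive integer multiple of $h$. At each time $t=jh$, the MPC scheme solves
$$
V(t)=\min\ \int_0^T\exp(\mu\tau)\,\ell(t+\tau)\,d\tau+\exp(\mu T)V_f(e(t+T))\tag{4}
$$
over the admissible solutions that start at $x(t)$ and satisfy $\|e(t+T)\|\le\alpha$. The optimal input is applied for time $h$. If (4) is feasible, a minimizer exists by weak compactness of the inputs and convexity of $\ell$ in $u$.

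**Theorem 1.** Suppose that $R\succ0$, that (3) holds, and that (4) is feasible at $t=0$. Then (4) is recursively feasible and the closed loop satisfies
$$
\|e(t)\|\le C\exp(-\mu t/2)\,\|e(0)\|^{\nu/2}.
$$

*Proof.* The argument is standard. Appending the solution from (3) to the tail of the optimal solution gives a feasible candidate and
$$
\exp(\mu h)V(t+h)\le V(t)-\int_0^h\exp(\mu\tau)\,\ell(t+\tau)\,d\tau.
$$
Hence $\int_0^\infty\exp(\mu t)\ell\,dt\le V(0)$. If $\|e(0)\|\le\alpha$, repeated use of (3) gives $V(0)\le\gamma\|e(0)\|^\nu$. Since $V$ is bounded, $V(0)\le C\|e(0)\|^\nu$ for all feasible initial states. Finally, $|\frac d{dt}\|e\|^2|\le C\ell$ and $\liminf_{t\to\infty}\|e(t)\|=0$ imply $\|e(t)\|^2\le C\int_t^\infty\ell\,d\tau$. ∎

## III. Necessary and sufficient conditions

This section characterizes the properties in Definitions 1 and 2. Lemma 2 identifies the obstruction. In its absence, Lemma 3 provides inputs for an extended linearization, and Lemma 4 realizes them on the nonlinear system. Theorem 2 combines these results.

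### A. The extended linearization

Let $\hat G$ be the matrix with the columns $g_i$ and $[g_i,g_j]$, $i<j$. The matrix $G$ is *involutive* if $G(x)$ and $\hat G(x)$ have the same range for all $x\in\Omega$. For $E\in\{G,\hat G\}$, consider
$$
\dot\xi=A\xi+E(x_r)w.\tag{5}
$$
An *$E$-multiplier* along $r$ on an interval is a nonzero solution of
$$
\dot p=-A^\top p,\qquad E(x_r)^\top p=0.\tag{6}
$$
In geometric control, the $\hat G$-multipliers are the abnormal multipliers that satisfy the Goh condition. A *bounded* multiplier of a reference is one that is defined and bounded on $[0,\infty)$.

**Lemma 1.** Let $f_l\to f$ and $Df_l\to Df$ uniformly on $\mathcal X_r$, and let $r_l$ be segments on $[0,h]$ for the drifts $f_l$. Along a subsequence, their states and transition matrices converge uniformly to those of a segment for $f$. For references, the same holds with locally uniform convergence.

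*Proof.* The states and transition matrices are bounded and equi-Lipschitz, so a subsequence converges uniformly. Along a further subsequence, the inputs converge weakly-$*$, and the limit takes values in the compact convex set $\mathcal U_r$. The integral equations for $x_r$ and $\Phi$ are affine in the input and thus pass to the limit. A diagonal argument covers $[0,\infty)$. ∎

### B. Necessary conditions

**Lemma 2.** Suppose that a reference has an $E$-multiplier with $\|p(t)\|\le1$ for all $t\geq0$. Then every admissible solution with $\int_0^\infty\|e\|^2dt<\infty$ satisfies
$$
|p(0)^\top e(0)|\le C\int_0^\infty\big(\|e\|^2+\|e\|\|v\|\big)\,dt\qquad\text{if }E=G,\tag{7}
$$
$$
|p(0)^\top e(0)|\le C\|e(0)\|^2+C\int_0^\infty\|e\|^2\,dt\qquad\text{if }E=\hat G.\tag{8}
$$

*Proof.* Let $S$ be the matrix with the columns $Dg_i(x_r)^\top p$. By (2) and (6),
$$
\tfrac d{dt}\,p^\top e=e^\top Sv+O(\|e\|^2).
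$$
Since $e$ tends to zero along a sequence of times going to infinity, integration gives (7).

For $E=\hat G$, we remove the bilinear term by a version of Goh's transformation. The conditions $p^\top[g_i,g_j]=0$ state that $B^\top S$ is symmetric. With $B^+=(B^\top B)^{-1}B^\top$, the matrix
$$
H=SB^++(SB^+)^\top-(B^+)^\top B^\top SB^+\tag{9}
$$
is symmetric and satisfies $HB=S$. It is bounded and Lipschitz in time, because $x_r$ and $p$ are. Thus
$$
\tfrac d{dt}\big(p^\top e-\tfrac12e^\top He\big)=O(\|e\|^2),
$$
and integration gives (8). ∎

### C. Sufficient conditions

The first part of the next proof uses a compactness argument known from the theory of exponential dichotomies [20].

**Lemma 3.** Let $E\in\{G,\hat G\}$.

(i) Suppose that no reference has a bounded $E$-multiplier. Then there are $h>0$ and $L\ge1$ such that, for every reference and every $\xi(0)$, some input with $\|w\|_\infty\le L\|\xi(0)\|$ gives $\|\xi(h)\|\le\|\xi(0)\|/4$ in (5).

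(ii) Suppose that no segment on $[0,h]$ has an $E$-multiplier. Then there is $L\ge1$ such that, along every such segment, every $\zeta$ with $\|\zeta\|\le\|\xi(0)\|$ is reached as $\xi(h)$ by an input that is continuous in $\zeta$ and satisfies $\|w\|_\infty\le L\|\xi(0)\|$.

In both cases, $w$ depends on the reference only through its restriction to $[0,h]$.

*Proof.* **Part I:** Under the hypothesis of (i), there is $T_0>0$ such that every multiplier on $[0,T_0]$ along a reference satisfies $\|p(t)\|\ge2\|p(0)\|$ for some $t\le T_0$. Otherwise, Lemma 1 would yield a bounded multiplier as a limit. Time shifts of references are references, so this can be iterated. Hence every multiplier on $[0,h]$ along a reference satisfies
$$
\|p(h)\|\ge2^{h/T_0-1}\exp(-\bar aT_0)\|p(0)\|,
$$
where $\bar a$ bounds $\|A\|$. Fix $h$ such that the factor exceeds $4$.

**Part II:** Define $\Phi_h=\Phi(h,0)$, $\Psi(t)=\Phi(h,t)E(x_r(t))$ and $\Gamma=\int_0^h\Psi\Psi^\top dt$. If $z\ne0$ and $z^\top\Gamma z=0$, then $p(t)=\Phi(h,t)^\top z$ is a multiplier on $[0,h]$.

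In case (i), this implies $\|\Phi_h^\top z\|<\|z\|/4$. The set of pairs $(\Phi_h,\Gamma)$ is compact by Lemma 1. Thus one constant $\beta>0$ satisfies
$$
\Phi_h\Phi_h^\top\preceq\Sigma:=\tfrac1{16}I+\beta\Gamma
$$
for all references. Choose $z=\Sigma^{-1}\Phi_h\xi(0)$ and $w=-\beta\Psi^\top z$. Then $\xi(h)=z/16$ and $\|z\|^2/16\le z^\top\Sigma z\le\|\xi(0)\|^2$, which proves (i).

In case (ii), $\Gamma$ is positive definite, uniformly over the segments by Lemma 1. Choose $w=\Psi^\top\Gamma^{-1}(\zeta-\Phi_h\xi(0))$. ∎

Next, we generate the bracket inputs by oscillations. The reference input is only measurable and can resonate with any fixed oscillation. We therefore choose oscillations in the kernel of the linearized input-to-state map, following the idea of the index argument in [12]. This gives estimates that are uniform in the reference.

Fix $h$ and set $N_0=4(n+1)\max\{1,m(m-1)/2\}$. A *grid size* is a number $s=h/(N_0K)$ with an integer $K\ge1$.

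**Lemma 4.** There are $c,C>0$ such that the following holds for every segment on $[0,h]$, every grid size $s$ and every $0<\eta\le cs$. Let $\xi$ solve (5) with $E=\hat G$, $\|\xi(0)\|\le\eta$ and $\|w\|_\infty\le\eta$. Then there is an input $v$, constant on the intervals $[ls,(l+1)s)$, such that the solution with $u=u_r+v$ and $e(0)=\xi(0)$ is admissible and
$$
\|v\|_\infty\le C\sqrt{\eta/s},\qquad\|e\|_\infty\le C\sqrt{\eta s},\qquad\|e(h)-\xi(h)\|\le C\eta s.\tag{10}
$$
For a fixed segment and grid size, $v$ is continuous in $w$. If the bracket components of $w$ vanish, then $\|v\|_\infty+\|e\|_\infty\le C\eta$.

*Proof.* **Part I (construction):** Write $w=(w^0,(w_{ij})_{i<j})$ and divide $[0,h]$ into $K$ blocks of length $N_0s$. We use $v=v^0+v^1$, where $v^0$ is the mean of $w^0$ on each block. If $m=1$, let $v^1=0$. Otherwise, divide each block into cells of length $4(n+1)s$, one for each pair $i<j$.

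Consider the cell of the pair $(i,j)$, and let $\sigma$ be the integral of $w_{ij}$ over the block. We describe the case $\sigma\ge0$. For $\sigma<0$, exchange $i$ and $j$ and use $|\sigma|$.

Split the cell into $n+1$ groups of four grid intervals. Let $\omega_l$ take the successive values $\mathbf e_i,\mathbf e_j,-\mathbf e_i,-\mathbf e_j$ on the $l$th group and vanish elsewhere, where $\mathbf e_i$ are the unit vectors of $\mathbb R^m$. The $n+1$ vectors $\int\Phi(h,t)B\omega_l\,dt\in\mathbb R^n$ are linearly dependent. Choose a unit vector $b\in\mathbb R^{n+1}$ with
$$
\sum_lb_l\int\Phi(h,t)B\omega_l\,dt=0,\qquad\text{and set}\qquad v^1=\frac{\sqrt\sigma}{s}\sum_lb_l\omega_l\tag{11}
$$
on the cell. The vector $b$ is chosen once for each cell and each sign of $\sigma$, so $v$ is continuous in $w$. We have $\|v^0\|_\infty\le\eta$ and $\|v^1\|_\infty\le a:=\sqrt{N_0\eta/s}$.

Let $t_0$ be the start of the cell and $y(t)=\int_{t_0}^tv^1d\tau$. The curve $y$ traverses $n+1$ equally oriented squares of total area $\sigma$. Hence the integrals over the cell satisfy
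$$
\int v^1=0,\qquad\int v^1_jy_i=-\int v^1_iy_j=\sigma,\qquad\int v^1_iy_i=\int v^1_jy_j=0.\tag{12}
$$

**Part II (bounds):** Let $\dot\chi=A\chi+Bv^1$ with $\chi(0)=0$. By (11), $\chi$ vanishes at all cell boundaries. Within a cell,
$$
\chi(t)=B(t_0)y(t)+O(as^2)=O(as).\tag{13}
$$
Choose $\delta\in(0,1]$ such that $\|e\|,\|v\|\le\delta$ imply admissibility. For small $c$, we have $\eta\le s$ and $\|v\|_\infty\le\eta+a\le\delta$. As long as $\|e\|\le\delta$, the variable $\tilde e=e-\chi$ satisfies
$$
\dot{\tilde e}=A\tilde e+Bv^0+N(v^1)\chi+N(v^1)\tilde e+N(v^0)e+O(\|e\|^2).\tag{14}
$$
Here $N(v^1)\chi=O(a^2s)=O(\eta)$. Since $\tilde e$ is bounded, we also have $\|e\|^2\le C(\eta s+\|\tilde e\|)$. Thus $\|\dot{\tilde e}\|\le C(\|\tilde e\|+\eta)$, and Gronwall's inequality gives
$$
\|\tilde e\|+\|\dot{\tilde e}\|\le C\eta,\qquad\|e\|\le C\sqrt{\eta s}\le Ch\sqrt c.\tag{15}
$$
For small $c$, the last bound is less than $\delta$, so these estimates hold on all of $[0,h]$. This proves the first two bounds in (10). If all $w_{ij}$ vanish, then $v^1=0$ and $e=\tilde e$, which proves the final claim.

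**Part III (end point):** We have $e(h)=\tilde e(h)$ and apply variation of constants to (14). The last two terms of (14) are $O(\eta s)$. The functions $\Phi(h,t)Dg_l(x_r)\tilde e$ have Lipschitz constant $C\eta$ by (15), and $v^1$ has zero mean on each cell. Hence $N(v^1)\tilde e$ contributes $O(a\eta s)=O(\eta s)$.

By (12) and (13), the contribution of $N(v^1)\chi$ on one cell is, for either sign of $\sigma$,
$$
\sigma\,\Phi(h,t_0)[g_i,g_j](x_r(t_0))+O(a^2s^3)
=\int_{\text{block}}\Phi(h,t)[g_i,g_j](x_r)\,w_{ij}\,dt+O(\eta s^2).
$$
Replacing $v^0$ by $w^0$ also causes an error $O(\eta s^2)$ per block, since $\Phi(h,t)B$ is Lipschitz. Summing over the $O(1/s)$ blocks gives $e(h)=\xi(h)+O(\eta s)$. ∎

**Proposition 1.** Suppose that the hypothesis of Lemma 3(i) or (ii) holds, and let $h$ be as in that lemma. Then the system is incrementally stabilizable with preview $h$. Terminal ingredients of period $h$ exist with degree $1$ for every $R$, and with degree $2$ if $R=0$ or $E=G$. In case (ii), the error can be steered to zero in time $h$, and $\mu>0$ is arbitrary.

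*Proof.* For $e(0)=0$, use $v=0$. Otherwise let $\eta=L\|e(0)\|$. With $c,C$ from Lemma 4, fix a grid size $s_0$ with $CLs_0\le1/4$, and let $\|e(0)\|\le\alpha:=cs_0/L$. For any grid size $s\le s_0$ with $\eta\le cs$, Lemma 4 realizes the inputs from Lemma 3 with
$$
\|e(h)-\xi(h)\|\le\|e(0)\|/4.
$$
If $E=G$, the bracket components of $w$ are set to zero.

In case (i), this gives $\|e(h)\|\le\vartheta\|e(0)\|$ with $\vartheta=1/2$. In case (ii), the continuous map $\zeta\mapsto\zeta-e(h)$ sends the closed ball of radius $\|e(0)\|$ into itself. Brouwer's theorem yields a target $\zeta$ with $e(h)=0$, and we set $\vartheta=0$.

It remains to choose $s$.

- Take the smallest grid size with $\eta\le cs$. Consecutive grid sizes differ by a factor of at most two, so $s\le2\eta/c$ and $\|e\|_\infty\le C\|e(0)\|$. Repeating this on successive intervals proves incremental stabilizability. For $R=0$, it gives $\ell\le C\|e(0)\|^2$.
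- Take $s=s_0$. Then $\ell\le C\|e(0)\|$ for every $R$ by (10), and $\ell\le C\|e(0)\|^2$ if $E=G$.

In each case, (3) holds with the stated degree if $\vartheta\exp(\mu h)\le3/4$ and $\gamma$ is sufficiently large. ∎

### D. The criterion

**Theorem 2.** Under Assumption 1, the following statements are equivalent.

(a) Every reference is exponentially stabilizable, with constants that may depend on the reference.

(b) No reference has a bounded $\hat G$-multiplier.

(c) The system is incrementally stabilizable with some finite preview.

(d) For $R=0$, terminal ingredients of degree $2$ exist for some period.

If these statements hold, terminal ingredients of degree $1$ exist for every $R$. Furthermore, for $R\succ0$, terminal ingredients of degree $2$ exist for some period if and only if no reference has a bounded $G$-multiplier.

*Proof.* By Proposition 1, (b) implies (c), (d) and the claim on degree $1$. Clearly, (c) implies (a).

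Fix a reference. Under (a), or by repeated use of (3) under (d), every small initial error has an admissible solution with $\int_0^\infty\|e\|^2dt\le C_r\|e(0)\|^2$, where $C_r$ may depend on the reference. If $p$ were a bounded $\hat G$-multiplier, then $e(0)=\epsilon p(0)$ with $\epsilon\to0$ would contradict (8). Hence (b) holds.

In the last claim, sufficiency follows from Proposition 1 with $E=G$. Necessity follows in the same way from (7), since $\|e\|^2+\|e\|\|v\|\le C\ell$ for $R\succ0$. ∎

For involutive $G$, the two kinds of multipliers coincide. Thus, once preview is allowed, nothing is lost by using the ordinary linearization for such systems.

**Remark 1.** Condition (b) can be certified with the LMIs in [1, App. C], using $\hat G$ in place of $B$ and a matrix $P_f$ that depends only on $x_r$. A solution gives a feedback that drives (5) to zero along every reference. Since $p^\top\xi$ is constant for a $\hat G$-multiplier, no such multiplier can be bounded.

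**Remark 2.** To keep the error proportional to $\|e(0)\|$, the construction oscillates faster as the error decreases. By (7), along a bounded $G$-multiplier the exponential estimate cannot hold with input deviations that tend to zero with the initial error. The terminal cost of degree $1$ only needs the fixed hold time $s_0$.

## IV. Generic drifts for a given input matrix

We now fix $G$ and the constraints and vary the drift. The space $C^q=C^q(\Omega,\mathbb R^n)$, $2\le q\le\infty$, carries the topology of locally uniform convergence of all derivatives up to order $q$. Proposition 2 removes all multipliers by perturbing the drift, and Proposition 3 constructs multipliers that cannot be removed.

**Assumption 2.** The matrix $G$ is real analytic, $m<n$, and $\mathcal X_r$ has nonempty interior.

Let $k\le m$ be the affine dimension of $\mathcal U_r$, that is, the number of inputs used by the references. Let $\Theta$ be the space of polynomial vector fields of degree at most $d=2n+1$.

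### A. Absence of multipliers

We use two elementary facts.

**(F1)** If an analytic function on an analytic manifold vanishes on no nonempty open set, then its zero set is covered by countably many connected analytic hypersurfaces. Indeed, in a chart, at each zero some partial derivative of order at least zero vanishes while its gradient does not.

**(F2)** Let $J$ be a manifold, and let $\mathcal L(\jmath)\theta=b(\jmath)$ be a linear system for $\theta\in\Theta$ that depends smoothly on $\jmath\in J$. If $\operatorname{rank}\mathcal L>\dim J$ everywhere, then the union of the solution sets has measure zero. Indeed, one can locally solve for $\dim J+1$ components of $\theta$. The union is therefore covered by countably many smooth images of manifolds of dimension $\dim\Theta-1$.

**Proposition 2.** Let Assumption 2 hold and let $f$ be analytic. Suppose that $k<m$ and $E=G$, or that $G$ is not involutive and $E=\hat G$. Then, for Lebesgue almost every $\theta\in\Theta$, no segment of the system with drift $f+\theta$ has an $E$-multiplier.

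*Proof.* After an affine change of the input, we have $\mathcal U_r\subset\mathbb R^k\times\{0\}$. This adds an analytic field to the drift and preserves the ranges of $G$ and $\hat G$. By hypothesis, $\operatorname{rank}E(x)>k$ at some point, and hence on a dense subset of $\Omega$. Define
$$
W=\{(x,p):\ x\in\Omega,\ p\ne0,\ p^\top g_i(x)=0\text{ for }1\le i\le k\},\qquad\varphi=\|E(x)^\top p\|^2.
$$
Then $W$ is an analytic manifold of dimension $2n-k$, and $\varphi$ vanishes on no nonempty open subset of $W$.

Let $g_0=f+\theta$. A segment with an $E$-multiplier gives a solution $z=(x,p)$ of
$$
\dot z=X_0(z)+\sum_{i=1}^ku_iX_i(z),\qquad X_i=(g_i,\,-Dg_i^\top p),\tag{16}
$$
that stays in $W\cap\{\varphi=0\}$. We call any such solution an *extremal*, without imposing the constraints. We show that there is no extremal for almost every $\theta$.

**Part I (reduction to analytic inputs):** A reduction of this kind is used for observability in [18]. Let $z$ be an extremal. Among the connected analytic submanifolds $M\subseteq W$ for which $\mathcal T=\{t:z(t)\in M\}$ has positive measure, choose one of minimal dimension. By (F1), an analytic function on $M$ that vanishes at $z(t)$ for almost all $t\in\mathcal T$ vanishes identically. In particular, $\varphi=0$ on $M$.

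After shrinking $M$, while keeping these properties, we may assume that it is the zero set of an analytic submersion $\phi$ on an open subset of $\mathbb R^{2n}$. Let $a_i=D\phi\,X_i$. For almost all $t\in\mathcal T$, the derivative of $\phi(z(t))$ vanishes, which means
$$
a_0+\sum_{i=1}^ku_ia_i=0.\tag{17}
$$
Let $\varrho$ be the maximal rank of $(a_1,\dots,a_k)$ on $M$. By (17), all minors of order $\varrho+1$ of $(a_0,\dots,a_k)$ vanish at these times, and thus on all of $M$. Near a point where the rank is $\varrho$, equation (17) therefore has an analytic solution $u(z)$. With this feedback, (16) is tangent to $M$. An integral curve is an extremal for which $z$ and $u$ are analytic in time. It suffices to exclude such extremals.

**Part II (a cover independent of the drift):** Consider the one-form $\pi=p^\top dx$. By (F1), the set $W\cap\{\varphi=0\}$ is covered by countably many connected hypersurfaces of $W$. On each of them, the restriction of $\pi$ either vanishes identically or has a zero set to which (F1) applies again. We obtain a countable cover by analytic manifolds $Y\subset W$ of three types:

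1. $\dim Y=2n-k-2$;
2. $\dim Y=2n-k-1$, and $\pi|_Y$ vanishes nowhere;
3. $\pi|_Y$ vanishes identically.

An analytic extremal meets some $Y$ at uncountably many times. One of these times is an accumulation point of the others, so the extremal lies in $Y$ on an interval. In Parts III and IV we fix $Y$ and exclude the extremals in $Y$ with nonconstant $x$.

**Part III (types 1 and 2):** Shift time so that $\dot x(0)\ne0$. In a chart of $Y$, consider the data
$$
\jmath=\big(z(0),\dots,z^{(d)}(0),\ u(0),\dots,u^{(d-1)}(0)\big).
$$
For type 1, these range over a manifold $J$ of dimension
$$
(d+1)(2n-k-2)+dk=(2n-2)d+2n-k-2.
$$

For type 2, we use the conservation law
$$
\tfrac d{dt}(p^\top\dot x)=-p^\top A\dot x+p^\top\Big(A\dot x+\sum_{i=1}^k\dot u_ig_i\Big)=0.
$$
It shows that the derivatives of $\pi(\dot z)$ of orders $l=1,\dots,d-1$ vanish. These equations do not involve the drift. The highest derivative in the $l$th equation enters through $\pi(z^{(l+1)})$, and $\pi|_Y\ne0$, so the equations are independent. They define a manifold $J$ of dimension
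$$
(d+1)(2n-k-1)+dk-(d-1)=(2n-2)d+2n-k.
$$
Since $d=2n+1$, we have $\dim J<(2n-1)d$ for both types.

Differentiating (16) up to order $d-1$ at $t=0$ gives a linear system for $\theta$ that depends smoothly on $\jmath$. Up to signs, its linear part maps $\theta$ to the derivatives of orders $0,\dots,d-1$ of
$$
\theta(x(t)),\qquad D\theta(x(t))^\top p(t).\tag{18}
$$
We claim that its rank is at least $(2n-1)d$. Represent $\jmath$ by a smooth curve. Since $\dot x(0)\ne0$, there are local coordinates $(\tau,y_1,\dots,y_{n-1})$ in which $x(t)=(t,0)$. For arbitrary polynomials $c_0:\mathbb R\to\mathbb R^n$ and $c_l:\mathbb R\to\mathbb R$, define the $\mathbb R^n$-valued function
$$
\hat\theta=c_0(\tau)+\sum_{l=1}^{n-1}y_l\,c_l(\tau)\,\frac{p(\tau)}{\|p(\tau)\|^2}.
$$
Along the curve, $\hat\theta=c_0(t)$ and $p^\top D\hat\theta\,\frac{\partial x}{\partial y_l}=c_l(t)$. The derivatives of these $2n-1$ scalar functions up to order $d-1$ are linear functions of the derivatives of (18). They are unchanged if $\hat\theta$ is replaced by its Taylor polynomial of degree $d$ at $x(0)$ in the original coordinates, which belongs to $\Theta$. Since they can be prescribed freely, the claim follows. By (F2), these extremals occur only for a null set of $\theta$.

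**Part IV (type 3):** Let $\mathcal H_i=p^\top g_i(x)$. The field $X_i$ is the Hamiltonian vector field of $\mathcal H_i$ for the symplectic form $d\pi$. This form vanishes on $Y$ and $\dot z$ is tangent to $Y$. Hence $d\mathcal H_0+\sum_iu_i\,d\mathcal H_i$ vanishes on the tangent space of $Y$ at $z(t)$. The functions $\mathcal H_1,\dots,\mathcal H_k$ vanish on $Y\subset W$, so $z(t)$ is a critical point of $\mathcal H_0|_Y$. Moreover, $\mathcal H_0(z(t))=p^\top\dot x=\pi(\dot z)=0$.

On the other hand, the map $(z,\theta)\mapsto p^\top(f+\theta)(x)$ is a submersion on $Y\times\Theta$, because $p\ne0$. By the parametric transversality theorem, zero is a regular value of $\mathcal H_0|_Y$ for almost every $\theta$. This excludes type 3.

**Part V (constant state):** If $x$ is constant, then $u$ and $A$ are constant, because $G$ has full column rank. The span of the vectors $p(t)$ is an $A^\top$-invariant subspace of $\ker E(x)^\top$. It contains an invariant subspace of dimension $j\in\{1,2\}$. For an orthonormal basis $P\in\mathbb R^{n\times j}$ of this subspace,
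$$
g_0(x)+\sum_{i=1}^ku_ig_i(x)=0,\qquad A^\top P=P\Lambda.\tag{19}
$$
If $j=2$, a rotation of the basis by a right angle exchanges the diagonal entries of $\Lambda$, so some rotation makes them equal. Thus $\Lambda$ has $j(j+1)/2$ free parameters in both cases.

The pairs $(x,P)$ with orthonormal columns orthogonal to $g_1(x),\dots,g_k(x)$ form an analytic manifold of dimension $n+j(n-k)-j(j+1)/2$. The function $\|E(x)^\top P\mathbf e_1\|^2$ vanishes on no nonempty open subset of it. By (F1), the data $(x,P,u,\Lambda)$ lie in countably many manifolds of dimension
$$
n+j(n-k)-1+k\le(j+1)n-1.
$$
As a linear system for $\theta$, (19) has rank $(j+1)n$, since $\theta(x)$ and $D\theta(x)$ can be prescribed freely. Fact (F2) completes the proof. ∎

### B. Persistent obstructions

**Proposition 3.** Let Assumption 2 hold with $k=m$. There is an open set $\mathcal O\subset C^2$, containing an analytic drift, such that every $f\in\mathcal O$ has a steady state $(x_r,u_r)\in\mathcal Z_r$ with
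$$
B^\top p=0,\qquad A^\top p=\lambda p,\qquad\|p\|^2=1\tag{20}
$$
for some $p$ and some $\lambda>0$. If $G$ is involutive, there is in addition $\delta>0$ such that, for all small $\epsilon>0$, every solution with $e(0)=\epsilon p$ and inputs in $\mathcal U$ leaves the ball $\|e\|\le\delta$.

*Proof.* **Part I (persistence):** Choose $(\bar x,\bar u)\in\operatorname{int}(\mathcal Z_r)$ and a unit vector $\bar p$ orthogonal to the range of $B=G(\bar x)$. With $\bar A=2\bar p\bar p^\top-I$ and a large constant $\kappa$, define
$$
\bar f(x)=-G(x)\bar u+\bar A(x-\bar x)+\tfrac\kappa2\|x-\bar x\|^2\,\bar p.
$$
Together with $F(x,u)=0$, (20) is a square system for $(x,u,p,\lambda)$. For $\bar f$ it has the solution $(\bar x,\bar u,\bar p,1)$. Let $S$ have the columns $Dg_i(\bar x)^\top\bar p$. An element of the kernel of the Jacobian satisfies
$$
\begin{aligned}
\bar A\,\Delta x+B\,\Delta u&=0,&B^\top\Delta p+S^\top\Delta x&=0,\\
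(\bar A-I)\Delta p+\kappa\,\Delta x+S\,\Delta u&=\Delta\lambda\,\bar p,&\bar p^\top\Delta p&=0.
\end{aligned}
$$
Since $\bar A^2=I$ and $\bar AB=-B$, we get $\Delta x=B\Delta u$. Also, $(\bar A-I)\Delta p=-2\Delta p$. Multiplying the third equation by $B^\top$ gives
$$
(\kappa B^\top B+2S^\top B+B^\top S)\,\Delta u=0.
$$
For large $\kappa$, this forces $\Delta u=0$, and then $\Delta x$, $\Delta p$ and $\Delta\lambda$ vanish as well. The solution is therefore nondegenerate and persists, arbitrarily close to $(\bar x,\bar u,\bar p,1)$, under $C^2$-small changes of $\bar f$.

**Part II (instability):** Let $G$ be involutive. At the perturbed steady state, $p$ annihilates $\hat G(x_r)$. Hence (9) defines a constant symmetric matrix $H$ with $HB=S$, where $B$ and $S$ are now evaluated at $(x_r,p)$. Its norm is bounded independently of $f$ and $\kappa$.

Given $\kappa$, choose $\delta$ and then $\mathcal O$ so small that $\lambda\in[1/2,2]$, that the ball $\|e\|\le\delta$ lies in $\mathcal X$, and that on this ball
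$$
p^\top F(x,u_r)\ge\lambda p^\top e+\tfrac\kappa4\|e\|^2,\qquad\|F(x,u_r)\|\le2\|e\|.
$$
This is possible because $\|\bar A\|=1$ and, for $\bar f$, the Hessian of $\bar p^\top F(\cdot,\bar u)$ is $\kappa I$. For inputs in $\mathcal U$, the identities $B^\top p=0$ and $HB=S$ give $(p-He)^\top G(x)v=O(\|e\|^2)$.

Consequently, $\psi=p^\top e-\frac12e^\top He$ satisfies
$$
\dot\psi\ge\lambda\psi+(\kappa/4-C)\|e\|^2
$$
on the ball, where $C$ depends only on $G$ and the constraints. Take $\kappa\ge4C$. For $e(0)=\epsilon p$ with small $\epsilon>0$, the function $\psi$ is positive and grows exponentially while the solution stays in the ball. Since $\psi$ is bounded there, the solution leaves the ball. ∎

### C. The classification

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix $h>0$, $R\succ0$ and $2\le q\le\infty$.

1. Let $k<m$. For an open and dense set of drifts in $C^q$, the system is incrementally stabilizable with preview $h$ and has terminal ingredients of degree $2$ and period $h$.
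2. Let $k=m$, and let $G$ not be involutive. For an open and dense set of drifts in $C^q$, the system is incrementally stabilizable with preview $h$ and has terminal ingredients of degree $1$ and period $h$. On a nonempty open subset, terminal ingredients of degree $2$ do not exist for any period.
3. Let $k=m$, and let $G$ be involutive. For a nonempty open set of drifts in $C^q$, some steady state in $\mathcal Z_r$ cannot be made Lyapunov stable by any controller with inputs in $\mathcal U$. For these drifts, no terminal ingredients of either degree exist.

On the open and dense sets in 1) and 2), small errors can be steered to zero in time $h$, and $\mu$ is arbitrary. In these two cases, for every analytic $f$ and almost every $\theta\in\Theta$, the positive statements hold for $f+\theta$ and all $h>0$.

*Proof.* Let $E=G$ in case 1) and $E=\hat G$ in case 2). Consider the set of drifts for which no segment on $[0,h]$ has an $E$-multiplier. Its complement is closed by Lemma 1. It is dense by Proposition 2, since polynomial vector fields are dense in $C^q$. Proposition 1 gives the positive statements on this set. The null set in Proposition 2 does not depend on $h$, which proves the last sentence.

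Now let $k=m$ and $f\in\mathcal O\cap C^q$. The steady state from Proposition 3 is a reference with the bounded $G$-multiplier $\exp(-\lambda t)p$. Theorem 2 then excludes degree $2$, which completes 2). In case 3), Proposition 3 excludes Lyapunov stability. Terminal ingredients would imply it by Theorem 1. ∎

**Remark 3.** On $\mathcal O$, the pair $(A,B)$ at a steady state is not stabilizable. Hence the continuous-time LMIs in [1] are infeasible for every parameterization. The linear growth of the terminal cost in 2) also cannot be improved. Any nonnegative terminal cost that satisfies (3) on an invariant terminal set bounds the infinite horizon cost from above. By (7), it must satisfy $V_f\ge c\,|p^\top e|$ at this steady state, for some $c>0$.

## V. Examples

### A. A system without a quadratic terminal cost

For $n\ge4$, consider
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_3+x_1u_2,\qquad\dot x_i=x_{i-1}\quad(4\le i\le n),
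$$
with $0\in\operatorname{int}(\mathcal Z_r)$. The bracket $[g_1,g_2]$ is the third unit vector, and all higher brackets of $g_1,g_2$ vanish. Thus the input vector fields generate only three of the $n$ directions.

A $\hat G$-multiplier has $p_1=p_2=p_3=0$. The equations $\dot p_3=-p_3-p_4$ and $\dot p_i=-p_{i+1}$, $4\le i<n$, then force $p=0$. By Proposition 1, the system is incrementally stabilizable with every preview $h>0$, and $V_f=\gamma\|e\|$ is a valid terminal cost for large $\gamma$.

At the origin, $p(t)=\exp(-t)\,\mathbf e_3$ is a bounded $G$-multiplier. Hence no quadratic terminal cost exists for $R\succ0$.

### B. Vehicle and reactor models

The reactor and the car in [1] have constant input matrices, which are involutive. Under constraints as in Assumption 1, Theorem 2 shows that the ordinary linearization decides stabilizability for their continuous-time models.

For comparison, consider a kinematic car with heading $\psi$, steering angle $|\delta|<\pi/2$, and speed and steering rate as inputs:
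$$
g_1=(\cos\psi,\ \sin\psi,\ \tan\delta,\ 0)^\top,\qquad g_2=(0,0,0,1)^\top.
$$
This input matrix is not involutive, so Theorem 3 gives incremental stabilizability for an open and dense set of drifts. If $0\in\mathcal U_r$, the drift $f=0$ does not belong to this set. At rest, the lateral direction $(-\sin\psi,\cos\psi,0,0)^\top$ is a constant $\hat G$-multiplier. Structured models can thus be exceptional, and a specific model has to be checked with Theorem 2.

## VI. Conclusion

For continuous-time control-affine systems with independent inputs, we have characterized local incremental stabilizability with preview by the linearization extended with Lie brackets. For an analytic underactuated input matrix, the property holds for an open and dense set of drifts exactly when the references leave an input unused or the input distribution is not involutive. An unused input generically gives a quadratic terminal cost. A bracket generically gives a terminal cost of linear growth, and this growth is necessary on an open set of drifts when all inputs are used.

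The results are local, and the constants are obtained by compactness. Controllers without preview, and drifts restricted to a physical model class, are not covered.
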